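# A Short Proof of the Almost Sure Convergence of the Stochastic Three Points Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

El Bakkali El Kadi and Saadi proved that, on a smooth function bounded from below, the stochastic three points (STP) algorithm drives the best gradient norm to zero at the almost sure rate $o(1/\sum_{t\le T}\alpha_t)$, where $\alpha_t$ are the step sizes. They also proved that the last gradient norm tends to zero almost surely and in expectation. We derive these statements from three elementary inequalities. The central one bounds every future squared gradient norm by the tail of one integrable series. No summation by parts, level-crossing argument or martingale convergence theorem is needed. The proof also gives convergence in mean square, covers Gaussian directions, and yields the sharp almost sure rate $O(1/\sqrt T)$ for step sizes $\alpha/\sqrt t$. Short proofs of the convex and strongly convex rates are included.

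## 1 Introduction

Consider the problem
$$\min_{\theta\in\mathbb R^d} f(\theta),$$
where $f$ is smooth but only its values can be queried. The STP algorithm of Bergou, Gorbunov and Richtárik (2020) tries a random step and its opposite, and stays in place if neither helps.

> **Algorithm 1: Stochastic Three Points (STP)**
>
> **Input:** a point $\theta^1\in\mathbb R^d$, step sizes $\alpha_t>0$, a distribution $\mathcal D$ on $\mathbb R^d$.
>
> **For** $t=1,2,\dots$
> 1. Draw $s_t\sim\mathcal D$, independently of the past.
> 2. Let $\theta^{t+1}$ minimize $f$ over $\{\theta^t,\ \theta^t+\alpha_ts_t,\ \theta^t-\alpha_ts_t\}$.

Bergou et al. analyzed the method in expectation. Its individual trajectories were studied by El Bakkali El Kadi and Saadi (2025), cited below as [ES]. Write $g_t$ for the norm of $\nabla f(\theta^t)$, and suppose that
$$\sum_{t=1}^\infty\alpha_t^2<\infty,\qquad A_T:=\sum_{t=1}^T\alpha_t\to\infty. \tag{1}$$
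The main result of [ES], stated there as Theorems 1–3, requires no convexity:
$$\min_{t\le T}g_t=o(1/A_T)\ \text{ a.s.},\qquad g_T\to0\ \text{ a.s.},\qquad \mathbb E[g_T]\to0.$$

Their proof starts from the summability of $\alpha_tg_t$ and then relies on two lemmas about sequences. The first, their Lemma 5, gives the rate. It is proved by summing by parts against the reciprocals of the running minima and splitting the resulting sum. The second, their Lemma 7, is due to Alber, Iusem and Solodov (1998); see also Mairal (2013). It is proved by following a sequence until it first crosses a threshold. It is applied twice, to $g_t$ and to $\mathbb E[g_t]$.

Similar tools are standard for gradient methods. Liu and Yuan (2022) obtain best-iterate rates from the Robbins–Siegmund theorem and an auxiliary weighted average. For the last iterate they use Orabona's extension of the lemma of Alber et al. Neri and Powell (2022, Theorem 3.9) give a quantitative form of the threshold argument.

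**Our Contribution & Related Work.** We compare all the quantities of interest directly with the tail $r_n=\sum_{t\ge n}\alpha_tg_t$. For a constant $K$ and all $n\le T$, we show that
$$\mathbb E[r_1]<\infty,\qquad (A_T-A_{n-1})\min_{n\le t\le T}g_t\le r_n,\qquad \sup_{t\ge n}g_t^2\le 2Kr_n .$$
Each inequality takes a few lines. By the first, $r_n\to0$ almost surely and in expectation. The second then gives the rate, and the third gives both last-iterate statements at once. The complete argument is Appendix A.1.

The ingredients have the following sources.

- The first inequality is the descent estimate of Bergou et al. (2020, Lemma 3.5), summed as in [ES, Lemma 1]. We reprove it.
- The second is a weighted form of the classical proof of Olivier's theorem, which says that a nonincreasing summable sequence is $o(1/n)$. Combettes and Madariaga (2026) give stochastic extensions of that theorem. Weissmann (2026, Theorem 4.4.3) derives the corresponding rate for stochastic gradient descent from almost sure summability.
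- The third comes from telescoping $g_t^2$ rather than $g_t$. This is a discrete version of differentiating a power of a function, a device used for variants of Barbălat's lemma (Tao, 1997; Farkas and Wegner, 2016, Lemma 6). Theorem 8 of Farkas and Wegner is a continuous-time tail bound of the same type. Bottou, Curtis and Nocedal (2018, Corollary 4.12) also sum increments of the squared gradient norm, in expectation and under additional smoothness.

The simplification rests on the observation that, for STP, the drop in $g_t^2$ along each trajectory is at most a constant times $\alpha_tg_t$. This is exactly the quantity that the descent estimate makes summable.

We also prove the remaining theorems of [ES]. For the almost sure convex rate, the tail argument replaces a cited supermartingale lemma and improves the exponent. For the other convex and strongly convex results, our proofs are condensed versions of theirs.

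**Table 1: The results of [ES] and their proofs.**

| Result in [ES] | Tool used there | Tool used here | Ref |
|---|---|---|---|
| Thm 1: best iterate | Summation by parts | A minimum is at most a weighted mean | Thm 1 |
| Thms 2, 3: final iterate | Crossing lemma, applied twice | One telescoping sum | Thm 2 |
| Thm 4: convex, in expectation | Induction | The same, condensed | Thm 4 |
| Thm 5: convex, a.s. | Supermartingale lemma | Tail of a series | Thm 5 |
| Thms 6, 7: strongly convex | Linear recursion | The same, condensed | Thm 6 |

## 2 Problem setup and assumptions

Throughout, $f$ is differentiable and bounded from below, and $\theta^1$ is deterministic. Ties in Algorithm 1 are broken by a fixed rule. Thus $\theta^t$ is a function of $s_1,\dots,s_{t-1}$ and is independent of $s_t$. The step sizes are deterministic except in Section 5. We number the assumptions as in [ES].

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz in the Euclidean norm, with $L>0$.

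We use its standard consequence (Nesterov, 2004, Lemma 1.2.3):
$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac L2\|y-x\|_2^2\qquad\text{for all }x,y. \tag{2}$$

**Assumption 2.** The function $f$ has a minimizer $\theta^*$.

**Assumption 3.** The function $f$ is convex and has a nonempty bounded sublevel set.

**Assumption 4.** The function $f$ is $\mu$-strongly convex for some $\mu>0$.

**Assumption 5.** For $s\sim\mathcal D$, the moment $\gamma_{\mathcal D}=\mathbb E\|s\|_2^2$ is finite. Moreover, for some norm $\|\cdot\|_{\mathcal D}$ and some $\mu_{\mathcal D}>0$,
$$\mathbb E|\langle v,s\rangle|\ge\mu_{\mathcal D}\|v\|_{\mathcal D}\qquad\text{for all }v\in\mathbb R^d.$$

**Assumption 6.** A direction $s\sim\mathcal D$ satisfies $\|s\|_2\le1$ almost surely (a.s.).

**Assumption 7.** $\mu_{\mathcal D}<1$.

Fix $C$ with $\|\cdot\|_{\mathcal D}\le C\|\cdot\|_2$, and put
$$K=CL,\qquad g_t=\|\nabla f(\theta^t)\|_{\mathcal D},\qquad r_n=\sum_{t\ge n}\alpha_tg_t,\qquad A_0=0.$$

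## 3 Convergence analysis for smooth functions

### 3.1 Convergence analysis for the best iterate

The randomness of the directions enters the main result only through the following lemma.

**Lemma 1.** *Under Assumptions 1, 5 and 6, if $\sum_t\alpha_t^2<\infty$, then $\mathbb E[r_1]<\infty$. Consequently $r_n\to0$ a.s. and $\mathbb E[r_n]\to0$.*

Comparing the smallest gradient norm in a window with this tail gives [ES, Theorem 1].

**Theorem 1.** *Under Assumptions 1, 5 and 6 and condition (1),*
$$\min_{1\le t\le T}g_t=o(1/A_T)\quad\text{a.s.}$$
*For $\alpha_t=\alpha/t^{1/2+\epsilon}$ with $\alpha>0$ and $\epsilon\in(0,\frac12)$, the minimum is therefore $o(1/T^{1/2-\epsilon})$ a.s.*

### 3.2 Convergence analysis for the final iterate

The same tail controls all later gradients. The next statement contains [ES, Theorems 2 and 3].

**Theorem 2.** *Under Assumptions 1, 5 and 6 and condition (1), almost surely,*
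$$\sup_{t\ge n}g_t^2\le2Kr_n\qquad\text{for all }n\ge1. \tag{3}$$
*Hence $g_T\to0$ a.s. and $\mathbb E[\sup_{t\ge T}g_t^2]\to0$. In particular, $\mathbb E[g_T]\to0$.*

**Remark 1.** Assumption 6 excludes Gaussian directions, but the convergence statements hold without it. In the proof of Lemma 1, the term $\alpha_t^2$ acquires a factor $\|s_t\|_2^2$ of finite mean $\gamma_{\mathcal D}$. So Lemma 1 and Theorem 1 remain true. The proof of (3) then goes through with $\sum_{t\ge n}\alpha_t\|s_t\|_2\,g_t$ in place of $r_n$. By independence, this tail has mean at most $\sqrt{\gamma_{\mathcal D}}\,\mathbb E[r_n]$, so it also vanishes a.s. and in expectation.

### 3.3 Convergence analysis without square summability

Since STP never increases $f$, the same inequalities apply to larger step sizes. This removes the $\epsilon$ from the rate in Theorem 1. The result is not used elsewhere in the paper.

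**Theorem 3.** *Under Assumptions 1, 5 and 6, let $\alpha_t$ be nonincreasing, with $\alpha_t\to0$ and $A_T\to\infty$. Then $g_T\to0$ a.s. and in mean square. For $\alpha_t=\alpha/\sqrt t$,*
$$\limsup_{T\to\infty}\sqrt T\min_{1\le t\le T}g_t\le\frac{L\alpha}{2\mu_{\mathcal D}}\quad\text{a.s.},$$
*and equality can occur.*

## 4 Convergence analysis for smooth convex functions

In this section and the next, let $\Delta_t=f(\theta^t)-f(\theta^*)$ and $\delta_t=\mathbb E[\Delta_t]$. Both sequences are nonincreasing.

If a finite convex function on $\mathbb R^d$ has one nonempty bounded sublevel set, then all its sublevel sets are bounded (Rockafellar, 1970, Corollary 8.7.1). Under Assumptions 2 and 3 we therefore have
$$R:=\sup\{\|\theta-\theta^*\|_{\mathcal D}^*: f(\theta)\le f(\theta^1)\}<\infty,$$
where $\|\cdot\|_{\mathcal D}^*$ is the dual norm. We may assume $R>0$, since otherwise $\theta^1$ is optimal. Convexity gives
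$$\Delta_t\le\langle\nabla f(\theta^t),\theta^t-\theta^*\rangle\le Rg_t. \tag{4}$$

**Theorem 4.** *Under Assumptions 1–3, 5 and 6, let $\alpha_t=\alpha/t$ with $p:=\alpha\mu_{\mathcal D}/R>1$. Then, for all $T\ge1$,*
$$\delta_T\le\frac aT,\qquad a=\max\Big(2p\Delta_1,\ \frac{L\alpha^2}{2(p-1)}\Big).$$
*Taking $p=2$ gives the rate $O(d/T)$ when $\mu_{\mathcal D}$ is proportional to $1/\sqrt d$.*

**Theorem 5.** *Under Assumptions 1–3, 5 and 6, let $\alpha_t=\Theta(1/t^{1-\beta})$ with $\beta\in(0,1)$. Then, for every $\epsilon\in(\beta,1)$,*
$$\Delta_T=o(1/T^{1-\epsilon})\quad\text{a.s.}$$

**Remark 2.** Theorem 5 of [ES] covers $\beta<\frac12$ and $\epsilon>2\beta$. Its step size condition is printed with $O$, but must be read with $\Theta$, as in the lemma it invokes (Liu and Yuan, 2022, Lemma 1). An upper bound alone is insufficient: for $f(\theta)=\theta^2$, $\theta^1=2$ and $\alpha_t=2^{-t}$, the iterates never go below $1$.

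## 5 Convergence analysis for smooth strongly convex functions

Here, as in [ES], the norm in Assumption 5 is Euclidean, and the step size is a finite-difference estimate of a directional derivative. Put $\rho=1-\mu_{\mathcal D}^2\mu/L$. Since $\mu\le L$, Assumption 7 gives $\rho\in(0,1)$.

**Theorem 6.** *Under Assumptions 1 and 4–7, let $h>\rho^{-1/2}$ and*
$$\alpha_t=\frac{|f(\theta^t+h^{-t}s_t)-f(\theta^t)|}{Lh^{-t}}.$$
*Then, for all $T\ge1$,*
$$\delta_T\le\rho^{T-1}(\Delta_1+B),\qquad B=\frac{L}{8(h^2\rho-1)}.$$
*Moreover, $\Delta_T=o\big((1-s\mu_{\mathcal D}^2\mu/L)^T\big)$ a.s. for every $s\in(0,1)$.*

## References

- Ya. I. Alber, A. N. Iusem and M. V. Solodov. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Mathematical Programming* 81:23–35, 1998.
- E. H. Bergou, E. Gorbunov and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization* 30(4):2726–2749, 2020.
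- L. Bottou, F. E. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review* 60(2):223–311, 2018.
- P. L. Combettes and J. I. Madariaga. Almost supermartingale extensions of Olivier's theorem. arXiv:2607.02489, 2026.
- [ES] T. El Bakkali El Kadi and O. Saadi. On the almost sure convergence of the stochastic three points algorithm. *ICLR*, 2025. arXiv:2501.13886.
- B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *American Mathematical Monthly* 123, 2016. arXiv:1411.1611.
- J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022. arXiv:2202.04295.
- J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NeurIPS*, 2013.
- M. Neri and T. Powell. A computational study of a class of recursive inequalities. arXiv:2207.14559, 2022.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
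- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- G. Tao. A simple alternative to the Barbălat lemma. *IEEE Transactions on Automatic Control* 42(5):698, 1997.
- S. Weissmann. Introduction to stochastic gradient methods. arXiv:2606.03953, 2026.

## A Appendix

### A.1 Proof of the main result

**Proof of Lemma 1.** Apply (2) at whichever of the points $\theta^t\pm\alpha_ts_t$ makes the linear term nonpositive:
$$f(\theta^{t+1})\le f(\theta^t)-\alpha_t|\langle\nabla f(\theta^t),s_t\rangle|+\tfrac L2\alpha_t^2. \tag{5}$$
Since $s_t$ is independent of $\theta^t$, Assumption 5 gives $\mathbb E|\langle\nabla f(\theta^t),s_t\rangle|\ge\mu_{\mathcal D}\mathbb E[g_t]$. Summing (5) over $t$ and then taking expectations, we get
$$\mu_{\mathcal D}\,\mathbb E[r_1]\le f(\theta^1)-\inf f+\tfrac L2\sum_t\alpha_t^2<\infty .$$
Thus $\mathbb E[r_n]$, and almost surely $r_n$, are tails of convergent series. ∎

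**Proof of Theorem 1.** Fix a trajectory with $r_1<\infty$. For $n\le T$,
$$(A_T-A_{n-1})\min_{n\le t\le T}g_t\le\sum_{t=n}^T\alpha_tg_t\le r_n. \tag{6}$$
Since $A_T\to\infty$, this gives $\limsup_T A_T\min_{1\le t\le T}g_t\le r_n$. Now let $n\to\infty$. In the special case, $A_T\ge T\alpha_T=\alpha T^{1/2-\epsilon}$. ∎

**Proof of Theorem 2.** Almost surely, $r_1<\infty$ and step $t$ has length at most $\alpha_t$ for every $t$. Smoothness then gives $g_t-g_{t+1}\le K\alpha_t$, so
$$g_t^2-g_{t+1}^2=2g_t(g_t-g_{t+1})-(g_t-g_{t+1})^2\le2K\alpha_tg_t .$$
Summing over $n\le t<N$ yields $g_n^2\le g_N^2+2Kr_n$ for every $N\ge n$. Letting $T\to\infty$ in (6) shows that $\inf_{N\ge n}g_N=0$. Hence $g_n^2\le2Kr_n$, and (3) follows because $r_n$ is nonincreasing. The limits follow from Lemma 1 and $(\mathbb E[g_T])^2\le\mathbb E[g_T^2]$. ∎

This completes the proof of Theorems 1–3 of [ES].

### A.2 Proofs of the remaining results

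**Proof of Theorem 3.** Put
$$c=\frac L{2\mu_{\mathcal D}},\qquad x_t=\max(g_t-c\alpha_t,0),\qquad r_n'=\sum_{t\ge n}\alpha_tx_t.$$
Given $s_1,\dots,s_{t-1}$, the conditional mean of $f(\theta^t)-f(\theta^{t+1})$ is nonnegative. By (5), it is also at least $\mu_{\mathcal D}\alpha_t(g_t-c\alpha_t)$. It is therefore at least $\mu_{\mathcal D}\alpha_tx_t$. Summing gives $\mu_{\mathcal D}\mathbb E[r_1']\le f(\theta^1)-\inf f$, so $r_n'\to0$ a.s. and in expectation.

Since $\alpha_t$ is nonincreasing, $x_t-x_{t+1}\le K\alpha_t$. The proofs of (3) and (6) now apply word for word to $x_t$ and $r_n'$. They give
$$g_n\le c\alpha_n+\sqrt{2Kr_n'},\qquad \min_{t\le T}g_t\le c\alpha_n+\frac{r_n'}{A_T-A_{n-1}}\quad(n\le T).$$
The first bound proves both limits. For $\alpha_t=\alpha/\sqrt t$, take $n=\lceil\lambda T\rceil$ in the second, with $\lambda\in(0,1)$. Then $A_T-A_{n-1}\ge(1-\lambda)\alpha\sqrt T$, so the upper limit in the theorem is at most $c\alpha/\sqrt\lambda$. Let $\lambda\to1$.

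For equality, take $d=1$, $f(\theta)=L\theta^2/2$ and $s_t=\pm1$, with $\|\cdot\|_{\mathcal D}=|\cdot|$ and $\mu_{\mathcal D}=1$. Define
$$y_t=\sum_{j\ge0}(\alpha_{t+2j}-\alpha_{t+2j+1}).$$
This sequence is positive and strictly decreasing, because $\alpha_t-\alpha_{t+1}$ is, and it satisfies $y_t+y_{t+1}=\alpha_t$. If $|\theta^t|=y_t$, the three candidates have absolute values $y_t$, $y_t+\alpha_t$ and $y_{t+1}$. Starting from $\theta^1=y_1$, we thus have $|\theta^t|=y_t$ for all $t$. Hence $\min_{t\le T}g_t=Ly_T>L\alpha/(2\sqrt T)$. ∎

**Proof of Theorem 4.** Let $b=\mu_{\mathcal D}/R$. Taking expectations in (5) and using (4) gives, for any deterministic step sizes,
$$\delta_{t+1}\le(1-b\alpha_t)\delta_t+\tfrac L2\alpha_t^2. \tag{7}$$
For $t<p+1$ we have $\delta_t\le\Delta_1\le2p\Delta_1/t\le a/t$. If $t\ge p$ and $\delta_t\le a/t$, then
$$\delta_{t+1}\le\Big(1-\frac pt\Big)\frac at+\frac{a(p-1)}{t^2}=\frac{a(t-1)}{t^2}\le\frac a{t+1}.$$
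The bound follows by induction. For $p=2$, the constant is $a=\max(4\Delta_1,\,2LR^2/\mu_{\mathcal D}^2)$. ∎

**Proof of Theorem 5.** Let $w_t=t^{1-\beta-\epsilon}$. Then $w_{t+1}/w_t=1+O(1/t)=1+o(\alpha_t)$. Multiplying (7) by $w_{t+1}$ therefore gives, for all large $t$,
$$\tfrac b2\,w_t\alpha_t\delta_t\le w_t\delta_t-w_{t+1}\delta_{t+1}+Lw_t\alpha_t^2 .$$
Here $w_t\alpha_t=\Theta(t^{-\epsilon})$, and $w_t\alpha_t^2=\Theta(t^{-1-(\epsilon-\beta)})$ is summable. So $\sum_tt^{-\epsilon}\Delta_t$ has finite mean and converges a.s. Its terms are nonincreasing, and therefore
$$T^{1-\epsilon}\Delta_T\le2\sum_{t\ge T/2}t^{-\epsilon}\Delta_t\to0\quad\text{a.s.}\qquad∎$$

**Proof of Theorem 6.** Let $u_t=|\langle\nabla f(\theta^t),s_t\rangle|$. By (2), $|L\alpha_t-u_t|\le Lh^{-t}/2$. Inequality (5) holds along each trajectory for any $\alpha_t\ge0$. Completing the square in it gives
$$\Delta_{t+1}\le\Delta_t+\frac{(L\alpha_t-u_t)^2-u_t^2}{2L}\le\Delta_t-\frac{u_t^2}{2L}+\frac L8h^{-2t}.$$
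Minimizing both sides of the strong convexity inequality
$$f(y)\ge f(\theta^t)+\langle\nabla f(\theta^t),y-\theta^t\rangle+\tfrac\mu2\|y-\theta^t\|_2^2$$
over $y$ shows that $g_t^2\ge2\mu\Delta_t$. By Assumption 5 and Jensen's inequality, applied conditionally on $\theta^t$, we get $\mathbb E[u_t^2]\ge\mu_{\mathcal D}^2\mathbb E[g_t^2]\ge2\mu\mu_{\mathcal D}^2\delta_t$. Thus $\delta_{t+1}\le\rho\delta_t+\frac L8h^{-2t}$. Since $B+L/8=Bh^2\rho$, this reads
$$\delta_{t+1}+Bh^{-2t}\le\rho\,\big(\delta_t+Bh^{-2(t-1)}\big),$$
and iterating proves the first claim.

Finally, $q=1-s\mu_{\mathcal D}^2\mu/L$ exceeds $\rho$. Hence $\sum_Tq^{-T}\Delta_T$ has finite mean, and its terms tend to zero a.s. ∎
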